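# The Sharp Ridge Dependence of Deterministic Equivalents for Feature Regression with Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the ridge parameter $\lambda$ can be before the test error of augmented feature regression ceases to have a deterministic equivalent. For Lipschitz concentrated data with bounded second moments, Morisset, Durmus and Hardy obtained an approximation error of order $\lambda^{-9/2}n^{-1/2}$. We prove the bound $\lambda^{-3/2}n^{-1/2}+\lambda^{-3}n^{-1}$, both for their formula and for a closed version that uses only second moments of one augmented sample. We also show that no deterministic quantity can improve on the first term. The critical ridge level for this class of models is therefore $n^{-1/3}$, whereas the earlier guarantee stopped at $n^{-1/9}$. The upper bound holds in any polynomial dimension. In the proportional regime it extends to Lipschitz augmentations with no stability condition on their covariance.

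## 1 Introduction

Data augmentation (DA) trains a model on random transformations of each observation. Its classical explanations are that injected noise acts as a Tikhonov penalty [3] and that averaging over symmetries reduces variance [4]. Risk bounds for linear models are given in [5]. Exact high-dimensional predictions are harder to obtain, because the transformed copies of one observation are strongly dependent. Universality under this dependence is studied in [6]. Vanishing ridge limits are derived in [7] for Gaussian designs whose covariances share an eigenbasis.

Much more is known without augmentation. Deterministic equivalents for Lipschitz concentrated features were developed in [8, 9, 10]. In particular, [10] approximates the test error at fixed $\lambda$, and the resolvent with error $\lambda^{-3}n^{-1/2}$. Dimension-free multiplicative bounds are available when the whitened features concentrate [11, 12], which is a stronger requirement than ours. Anisotropic local laws for non-separable features appear in [13, 14]. All of these results concern independent feature vectors.

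The closest work is that of Morisset, Durmus and Hardy [1], which follows [2]. They characterize the test error of a ridge-trained readout on frozen, possibly misspecified features under DA. Their error bound is $\lambda^{-9/2}n^{-1/2}$, so it is informative for $\lambda\gg n^{-1/9}$. It requires $p=O(n)$ features and an augmentation covariance whose fluctuations are bounded in Frobenius norm. The coefficients of their formula are expectations of the random $n$-sample resolvent.

This paper finds the correct power of $\lambda$ and relaxes these restrictions.

- **Upper bound.** We reduce the error to $\lambda^{-3/2}n^{-1/2}+\lambda^{-3}n^{-1}$ for all $0<\lambda\le1$. The first term dominates whenever the bound is below one.
- **Lower bound.** For every positive augmentation weight, we give a model satisfying the hypotheses of [1] whose test error fluctuates by $\lambda^{-3/2}n^{-1/2}$.
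- **Scope.** For the schemes of [1], $p$ may be any power of $n$. For $p=O(n)$, we also cover masks, flips, shifts and crops applied before a nonlinear feature map. The equivalent is computed from a contracting fixed point equation.

### 1.1 Notation

All distributions, maps and dimensions may depend on $n$. Constants $C,c>0$ depend only on those in the assumptions. We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{\rm F}$ for the Hilbert–Schmidt norm, and $A^*$ for the adjoint.

For a random or deterministic $U$ and a deterministic $a$, the notation $U\prec_m a$ means that $\|U\|_{L^q}\le C_{q,\varepsilon}n^\varepsilon a$ for all $q\ge2$ and $\varepsilon>0$. Such bounds can be added and multiplied. They are always uniform over deterministic test vectors and matrices.

The Thompson distance [23] between positive invertible operators is
$$\mathsf d(M,M')=\inf\{t\ge0:\ e^{-t}M'\preceq M\preceq e^tM'\}.$$
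It is a complete metric and is invariant under inversion.

## 2 Settings

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, be i.i.d. copies of $Z=(X,Y)$, and let $\varphi:\mathbb R^d\to\mathbb R^p$ be a feature map. As in [1], a DA scheme consists of maps $(\tau_{\mathtt x},\tau_{\mathtt y})(z,\eta)$, where $\eta$ has law $\mathcal T$ on a standard Borel space $\mathsf E$. For $\alpha\in[0,1]$ and $z=(x,y)$, set
$$\ell(\theta,z)=(1-\alpha)\{y-\theta^\top\varphi(x)\}^2+\alpha\,\mathbb E_\eta\{\tau_{\mathtt y}(z,\eta)-\theta^\top\varphi(\tau_{\mathtt x}(z,\eta))\}^2 .$$
The estimator $\hat\theta$ minimizes $n^{-1}\sum_i\ell(\theta,Z_i)+\lambda\|\theta\|^2$. Its generalization error is
$$\mathcal G=\mathcal R(\hat\theta),\qquad \mathcal R(\theta)=\mathbb E\{Y-\theta^\top\varphi(X)\}^2 .$$
We put $\Sigma=\mathbb E[\varphi(X)\varphi(X)^\top]$ and fix a constant $\kappa\ge2$.

**H1.** Every $1$-Lipschitz function $f$ satisfies $\mathbb P(|f(Z)-\mathbb Ef(Z)|>t)\le2e^{-t^2/\kappa^2}$ for all $t>0$. Moreover, $\|\Sigma\|+\mathbb EY^2\le\kappa$.

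The next definition describes a collection of transformed copies of one sample. Let $(\mathsf V,\nu)$ be a $\sigma$-finite measure space such that $\mathsf H=L^2(\nu)$ is separable.

**Definition 1.** A *Lipschitz family with constant $L$* is a collection of Hilbert–Schmidt operators $A(z):\mathsf H\to\mathbb R^k$, given by $A(z)w=\int a(z,\eta)w(\eta)\,\nu(d\eta)$, whose measurable kernel satisfies
$$\|a(z,\eta)-a(z',\eta)\|\le L(\eta)\|z-z'\|,\qquad \int L(\eta)^2\,\nu(d\eta)\le L^2 .$$
In particular, $\|A(z)-A(z')\|_{\rm F}\le L\|z-z'\|$.

**H2.** Up to a term that does not depend on $\theta$,
$$\ell(\theta,z)=\|\Phi(z)^*\theta-\Psi(z)\|^2+\theta^\top\Lambda_0(z)\theta-2\theta^\top\Omega_0(z),$$
where $\Phi(z):\mathsf H\to\mathbb R^p$, $\Psi(z)\in\mathsf H$ and $\Lambda_0(z)\succeq0$ satisfy the following.

1. The stacked operator $\widetilde\Phi=\binom{\Phi}{\Psi^*}$ is a Lipschitz family with constant $\kappa$, and $\|\mathbb E[\Phi\Phi^*]\|+\mathbb E\|\Psi\|^2\le\kappa$.
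2. The means $\overline\Lambda_0,\overline\Omega_0$ satisfy $\overline\Omega_0\overline\Omega_0^\top\preceq\kappa\overline\Lambda_0$, and $\|\Lambda_0(Z)-\overline\Lambda_0\|+\|\Omega_0(Z)-\overline\Omega_0\|\prec_m1$.

**H3.** We have $p\le n^\kappa$ and $\min\{p/n,\dim\mathsf H\}\le\kappa$.

The two main instances are below. Both are verified in Appendix A.

**Example 1: the schemes of [1].** Let $\mu_{\mathtt x}(z)$ and $\mu_{\mathtt y}(z)$ be the means over $\eta$ of $\varphi(\tau_{\mathtt x})$ and $\tau_{\mathtt y}$. Let $\Lambda(z)$ be the covariance of $\varphi(\tau_{\mathtt x})$, and $\Omega(z)$ its covariance with $\tau_{\mathtt y}$. In [1], these four maps and $\varphi$ are $O(1)$-Lipschitz, and
$$\mathbb E\|\Lambda(Z)-\mathbb E\Lambda(Z)\|_{\rm F}^2+\mathbb E\|\Omega(Z)-\mathbb E\Omega(Z)\|^2=O(1).\tag{1}$$
Assume H1 and the normalization $\|\mathbb E[\mu_{\mathtt x}\mu_{\mathtt x}^\top]\|+\mathbb E\tau_{\mathtt y}^2=O(1)$. Then H2 holds with $\mathsf H=\mathbb R^2$, $W_\alpha=\mathrm{Diag}(\sqrt{1-\alpha},\sqrt\alpha)$ and
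$$\Phi=(\varphi(x),\mu_{\mathtt x})W_\alpha,\qquad \Psi=W_\alpha(y,\mu_{\mathtt y})^\top,\qquad \Lambda_0=\alpha\Lambda,\qquad\Omega_0=\alpha\Omega .$$
H3 then allows any polynomial dimension.

The second moment bounds, here and in H1, are not listed among the hypotheses of [1]. The proofs there use centered features and bounded cross moments. Appendix A shows that some such normalization is necessary.

**Example 2: Lipschitz transformations.** Assume H1 and $p=O(n)$, and let $\varphi$ be $O(1)$-Lipschitz. Suppose that $z\mapsto(\varphi(\tau_{\mathtt x}),\tau_{\mathtt y})(z,\eta)$ is $L(\eta)$-Lipschitz, with
$$\mathbb EL(\eta)^2+\|\mathbb E[\varphi(\tau_{\mathtt x})\varphi(\tau_{\mathtt x})^\top]\|+\mathbb E\tau_{\mathtt y}^2=O(1).$$
Then H2 and H3 hold with $\Lambda_0=0$ and $\Omega_0=0$. Condition (1) is not needed, and its left side can be of order $d^2$.

## 3 Main results

We state the bounds in terms of stochastic domination [22].

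**Definition 2.** We write $U_n\prec_sV_n$ if, for all $\varepsilon,k>0$, we have $\mathbb P(U_n>n^\varepsilon V_n)\le n^{-k}$ for all large $n$.

Write $\Phi_i=\Phi(Z_i)$ and $\Psi_i=\Psi(Z_i)$. Let $\widehat\Lambda_0,\widehat\Omega_0$ be the sample averages of $\Lambda_0,\Omega_0$. Then
$$R=\Big(\frac1n\sum_i\Phi_i\Phi_i^*+\widehat\Lambda_0+\lambda I\Big)^{-1},\qquad \hat\theta=R\Big(\frac1n\sum_i\Phi_i\Psi_i+\widehat\Omega_0\Big).\tag{2}$$
For a $p\times p$ matrix $Q$ and an operator $B$ on $\mathsf H$, define two covariance maps and the dilation operator:
$$\mathcal A(Q)=\tfrac1n\mathbb E[\Phi^*Q\Phi],\qquad\mathcal S(B)=\mathbb E[\Phi B\Phi^*],\qquad B_Q=(I+\mathcal A(Q))^{-1}.$$
To positive semidefinite matrices $Q,V$ we associate
$$\theta_Q=(\mathcal S(B_Q)+\overline\Lambda_0+\lambda I)^{-1}(\mathbb E[\Phi B_Q\Psi]+\overline\Omega_0),\qquad e_Q=\Phi^*\theta_Q-\Psi,$$
$$\overline{\mathcal G}[Q,V]=\mathcal R(\theta_Q)+\mathbb E\langle e_Q,\,B_Q\mathcal A(V)B_Q\,e_Q\rangle .\tag{3}$$

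In Example 1, the choice $(Q,V)=(\mathbb ER,\mathbb E[R\Sigma R])$ gives the formula of [1, Theorem 1]. Indeed, the matrices denoted there by $\mathrm B$ and $\mathrm D$ are $W_\alpha B_QW_\alpha$ and $W_\alpha B_Q\mathcal A(V)B_QW_\alpha$.

A choice that does not involve the random resolvent is the solution of
$$\overline R=(\mathcal S(B_{\overline R})+\overline\Lambda_0+\lambda I)^{-1},\qquad \overline V=\overline R\,\{\Sigma+\mathcal S(B_{\overline R}\mathcal A(\overline V)B_{\overline R})\}\,\overline R .\tag{4}$$

**Theorem 1.** *Assume H1–H3 and let $\lambda=\lambda_n\in(0,1]$. The system (4) has a unique solution with $\overline R\succ0$ and $\overline V\succeq0$. For both $(Q,V)=(\overline R,\overline V)$ and $(Q,V)=(\mathbb ER,\mathbb E[R\Sigma R])$,*
$$\big|\mathcal G-\overline{\mathcal G}[Q,V]\big|\ \prec_s\ \frac1{\lambda^{3/2}\sqrt n}+\frac1{\lambda^3n}.\tag{5}$$
*Suppose in addition that $\Omega_0=0$ and that $\lambda\ge n^{-1/2+\omega}$ for a fixed $\omega>0$. Then the right side of (5) can be multiplied by $\lambda+\overline{\mathcal L}$, where*
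$$\overline{\mathcal L}=\mathbb E\langle e_Q,B_Qe_Q\rangle+\theta_Q^\top(\overline\Lambda_0+\lambda I)\theta_Q\le\kappa .$$

The proof is in Appendix D. The second term in (5) is the square of the first. The first term cannot be improved, whichever formula is used.

**Theorem 2.** *Fix $\alpha\in(0,1]$, and let $\lambda_n\le\alpha^2/64$ satisfy $n\lambda_n\to\infty$. There are models as in Example 1, satisfying the hypotheses of [1] with absolute constants, such that for all large $n$,*
$$\inf_{g\in\mathbb R}\ \mathbb P\Big(|\mathcal G-g|>\frac{2^{-12}\alpha^3}{\lambda_n^{3/2}\sqrt n}\Big)\ge\frac12 .$$
*These models are well specified. They have $p=4n+1$, centered linear features, and a linear label-preserving augmentation.*

The proof is in Appendix E. Consider $\lambda_n=n^{-a}$. For $a<1/3$, the approximation error vanishes throughout the class. For $1/3\le a<1$, some models in the class have no deterministic equivalent with vanishing error.

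For intuition, take a scheme as in Example 1 with $\mu_{\mathtt x}(z)=\varphi(x)$ and $\tau_{\mathtt y}=y$. One may then choose $\mathsf H=\mathbb R$, so that $b=B_{\overline R}$ is a scalar. Equations (3) and (4) become
$$\overline R=(b\Sigma+\overline\Lambda_0+\lambda I)^{-1},\qquad \frac1b=1+\frac{\operatorname{tr}(\Sigma\overline R)}n,\qquad \overline{\mathcal G}=\frac{\mathcal R(\theta_{\overline R})}{1-b^2\operatorname{tr}(\Sigma\overline R\Sigma\overline R)/n}.$$
This is the usual ridge formula with the additional penalty $\overline\Lambda_0$.

Theorem 1 rests on a resolvent estimate whose error is relative in every direction. Set
$$\rho=\frac1{n\lambda},\qquad\delta=\sqrt\rho+\frac\rho\lambda ,$$
so that the right side of (5) equals $\delta/\lambda$.

**Proposition 1.** *Assume H1–H3 and $n^{-1/2+\omega}\le\lambda\le1$ for a fixed $\omega>0$. For every deterministic $u\in\mathbb R^p$:*

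1. *$\mathsf d(\mathbb ER,\overline R)\prec_m\delta$ and $|u^\top(R-\overline R)u|\prec_s\delta\,u^\top\overline Ru$;*
2. *$|u^\top(\hat\theta-\theta_Q)|\prec_s\|u\|\,\delta/\sqrt\lambda$ for $Q\in\{\overline R,\mathbb ER\}$.*

The leading term in the second bound is $\lambda^{-1}n^{-1/2}$, compared with $\lambda^{-4}n^{-1/2}$ in [1].

Three ingredients produce the gain. First, the fixed point map contracts the Thompson distance by a factor $1-c\sqrt\lambda$. Second, only second-order errors pass through this stability estimate. Third, we treat the label as one more feature. The optimal training objective is then the inverse of a single resolvent entry, and differentiating it costs one factor $1/\lambda$.

## 4 Conclusion

Up to factors $n^\varepsilon$, the best accuracy of a deterministic equivalent over this class is $\lambda^{-3/2}n^{-1/2}$, throughout the range where that quantity is at most one. Second moments of a single augmented sample suffice to attain it.

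The optimality is a worst-case statement. The model in Theorem 2 depends on $\lambda_n$, has a risk of order $1/\lambda_n$, and requires $\alpha>0$. Particular models can behave better, as the factor $\lambda+\overline{\mathcal L}$ shows. We have not determined whether the second term of (5) is needed for $\lambda<n^{-1/3}$. Features with unbounded means are not covered.

## Appendix A. Checking the assumptions

**Example 1.** The decomposition in H2 is the mean–variance decomposition over $\eta$, and H2.1 is immediate. The variable in H2.2 is a Lipschitz function of $Z$. Its mean is bounded by (1), so all its moments are bounded. Cauchy–Schwarz gives $(\theta^\top\mathbb E\Omega)^2\le\mathbb E\tau_{\mathtt y}^2\cdot\theta^\top(\mathbb E\Lambda)\theta$.

The data model of [1] implies the concentration in H1. There, $X$ is concentrated and $Y=m(X)+\varepsilon$, with $m=\theta_\star^\top\varphi_\star$ Lipschitz and $\varepsilon$ sub-Gaussian. For $1$-Lipschitz $f$, we have $|f(Z)-f(X,m(X))|\le|\varepsilon|$. The resulting $\kappa$ depends on $\|\theta_\star\|$ and on the noise level.

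To see that a normalization is needed, take $p=d=\alpha=\lambda=1$ and $Y=X+\varepsilon$, with $X,\varepsilon$ independent standard Gaussians. Let $\varphi(x)=x+M$, $\tau_{\mathtt x}=x-M$ and $\tau_{\mathtt y}=y$. The Lipschitz constants, the left side of (1) and $\hat\theta$ do not depend on $M$. However, $\mathcal G$ contains the term $M^2\hat\theta^2$, whose fluctuations are unbounded in $M$.

**Example 2.** Take $\mathsf V=\{o\}\sqcup\mathsf E$ and $\nu=(1-\alpha)\delta_o+\alpha\mathcal T$. Let the kernel of $\widetilde\Phi$ be $(\varphi(x),y)$ at $o$ and $(\varphi(\tau_{\mathtt x}),\tau_{\mathtt y})$ on $\mathsf E$. Then H2 follows directly.

As a concrete case, let $X$ be centered Gaussian and let $\varphi$ be odd. Let $\tau_{\mathtt y}=y$ and $\tau_{\mathtt x}=Tx+T'\xi$, where $\xi$ is standard Gaussian and $(T,T')$ is an independent pair of random matrices of bounded norm. Given $(T,T')$, the vector $\varphi(\tau_{\mathtt x})$ is a centered Lipschitz image of a Gaussian vector, so its second moment matrix is bounded. This covers masks, salt-and-pepper noise, flips, shifts and crops. For $\varphi=\mathrm{id}$, $X\sim N(0,I_d)$ and a uniform sign flip $\tau_{\mathtt x}=\pm x$, the left side of (1) equals $d^2+d$.

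## Appendix B. Preliminaries on concentration

We use two elementary facts. By H1, an $L$-Lipschitz function satisfies $\|f(Z)\|_{L^q}\le\|f(Z)\|_{L^2}+C_qL$. Also, if $W\ge0$, $\mathbb EW\le w$ and $\|W\|_{L^2}\le Cn^Cw$, then
$$U\prec_ma\quad\Longrightarrow\quad\mathbb E[|U|W]\prec_maw .\tag{6}$$
Indeed, Hölder's inequality gives $\mathbb E[|U|W]\le\|U\|_{L^q}(\mathbb EW)^{1-2/q}\|W\|_{L^2}^{2/q}$, and $q$ is arbitrary.

### B.1 Functions of several samples

H1 concerns a single sample. The next lemma extends it to the dataset, using gradients in the sense of Hajłasz [17]. Restriction to a set where the gradient is small is a known device; see [18].

**Lemma 1.** *Let $f$ be an integrable function of at most $n$ samples, and let $g_i\ge0$. Suppose that*
$$|f(\mathbf z)-f(\mathbf z')|\le\{g_i(\mathbf z)+g_i(\mathbf z')\}\|z_i-z_i'\|$$
*whenever $\mathbf z,\mathbf z'$ differ only in the $i$-th sample. Then, for $q\ge2$,*
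$$\|f-\mathbb Ef\|_{L^q}\le C_q\sqrt{\log n}\ \Big\|\Big(\sum_ig_i^2\Big)^{1/2}\Big\|_{L^{2q}} .$$

*Proof.* Freeze all samples but the $i$-th, and write $\mathbb E_i$ for integration over that sample. Let $m$ be a conditional median of $f$. Each of the two sets $\{\pm(f-m)\ge0,\ g_i\le4\mathbb E_ig_i\}$ has probability at least $1/4$. Let $r(z_i)$ be the larger of the distances to these sets. The hypothesis gives
$$|f-m|\le(g_i+4\mathbb E_ig_i)\,r .$$
Each distance is $1$-Lipschitz and vanishes with probability at least $1/4$. By H1, $\mathbb P(r>t)\le Ce^{-t^2/C}$. Choose $t=C_q\sqrt{\log n}$ so that $\|r\mathbf 1_{r>t}\|_{L^{2q}}\le1/(10n)$.

Now use $|f-\mathbb E_if|\le|f-m|+\mathbb E_i|f-m|$ and Cauchy–Schwarz. After integrating the other samples, the variable
$$w_i=\big(|f-\mathbb E_if|-t(g_i+9\mathbb E_ig_i)\big)_+$$
satisfies $\|w_i\|_{L^q}\le\|g_i\|_{L^{2q}}/n$.

Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. The martingale differences $d_i=\mathbb E[f-\mathbb E_if\mid\mathcal F_i]$ therefore obey
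$$|d_i|\le t\,\mathbb E[g_i|\mathcal F_i]+9t\,\mathbb E[g_i|\mathcal F_{i-1}]+\mathbb E[w_i|\mathcal F_i].$$
We conclude with the inequalities of Burkholder and Stein [20, Chapter IV]. For any filtration and $1<q<\infty$, they state that
$$\Big\|\sum d_i\Big\|_{L^q}\le C_q\Big\|\Big(\sum d_i^2\Big)^{1/2}\Big\|_{L^q},\qquad\Big\|\Big(\sum\mathbb E[g_i|\mathcal F_i]^2\Big)^{1/2}\Big\|_{L^q}\le C_q\Big\|\Big(\sum g_i^2\Big)^{1/2}\Big\|_{L^q}.\quad\square$$

### B.2 Linear statistics of the resolvent

Until the end of Appendix C we work in the following model, under H1 and H3. The operator $A(z):\mathsf H\to\mathbb R^p$ is a Lipschitz family with constant $1$, the matrix $D$ is deterministic, and
$$\mathbb E[AA^*]\preceq I,\qquad D\succeq n\lambda I,\qquad n^{-1/2+\omega}\le\lambda\le1 .\tag{7}$$
Thus $\rho\le n^{-1/2}$ and $\rho/\lambda=n\rho^2\le n^{-2\omega}$. With $A_i=A(Z_i)$, set
$$G=\Big(D+\sum_{i\ge1}A_iA_i^*\Big)^{-1},\qquad G_-=\Big(D+\sum_{i\ge2}A_iA_i^*\Big)^{-1},\qquad\overline G=\mathbb EG_-,\qquad\Gamma=G_--\overline G .$$
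Operator convexity of the inverse gives $\mathbb EG\succeq(D+nI)^{-1}$. Hence
$$\|G\|\le\rho,\qquad \sum_iGA_iA_i^*G\preceq G,\qquad G\preceq D^{-1}\preceq(2/\lambda)\,\mathbb EG .\tag{8}$$
The analogous bounds hold for $G_-$.

**Lemma 2.** *For deterministic $U\succeq0$ and $W$,*
$$\operatorname{tr}U(G-\mathbb EG)\prec_m\sqrt\rho\,\operatorname{tr}(U\mathbb EG),$$
$$\operatorname{tr}W(G-\mathbb EG)\prec_m\rho\,\{\operatorname{tr}[(WW^\top+W^\top W)\mathbb EG]\}^{1/2}\le2\rho^{3/2}\|W\|_{\rm F}.$$
*The same holds for $G_-$.*

*Proof.* Change the $i$-th sample, mark the new quantities with a prime, and put $E=A_i'-A_i$. Then $\|E\|_{\rm F}\le\|z_i-z_i'\|$ and
$$G-G'=G(EA_i'^*+A_iE^*)G' .\tag{9}$$

Let $f=(u^\top Gu)^{1/2}$ with $u\neq0$. Since $\|Gu\|\le\sqrt\rho f$, identity (9) gives
$$|f^2-f'^2|\le\sqrt\rho\,\|E\|\,\{f\|A_i'^*G'u\|+f'\|A_i^*Gu\|\}.$$
Dividing by $f+f'$ shows that Lemma 1 applies with $g_i=\sqrt\rho\|A_i^*Gu\|$. By (8), $\sum g_i^2\le\rho f^2$, so
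$$\|f-\mathbb Ef\|_{L^q}\le C_q\sqrt{\rho\log n}\,\|f\|_{L^{2q}}.$$
Also by (8), $\sqrt\rho\|f\|_{L^\infty}\le\sqrt2\|f\|_{L^2}$. The last display therefore yields $f\prec_m\|f\|_{L^2}$, and then $f-\mathbb Ef\prec_m\sqrt\rho\|f\|_{L^2}$. Hence $f^2-\mathbb Ef^2\prec_m\sqrt\rho\,\mathbb Ef^2$. Summing over a rank-one decomposition of $U$ proves the first bound.

For $f=\operatorname{tr}(WG)$, identity (9) allows $g_i=\rho(\|A_i^*GW\|_{\rm F}+\|A_i^*GW^\top\|_{\rm F})$. Then $\sum g_i^2\le2\rho^2\operatorname{tr}[(WW^\top+W^\top W)G]$. Lemma 1 and the first bound complete the proof. $\square$

### B.3 Operator-valued quadratic forms

The next lemma plays the role of the Hanson–Wright inequality [19], with no dependence on $\dim\mathsf H$.

**Lemma 3.** *Let $A',A''$ be Lipschitz families with constants $\prec_m1$, evaluated at $Z_1$. Suppose that $S'=\mathbb E[A'A'^*]\preceq I$ and $S''=\mathbb E[A''A''^*]\preceq I$. Define a linear map and a number by*
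$$\mathcal C(M)=\mathbb E[(A'-\mathbb EA')^*M(A''-\mathbb EA'')],\qquad t=1+\operatorname{tr}[(S'+S'')\overline G].$$
*Then:*

1. *For deterministic $M$, $\ \|A'^*MA''-\mathcal C(M)\|_{\rm F}\prec_m\|S'^{1/2}M\|_{\rm F}+\|MS''^{1/2}\|_{\rm F}+\|M\|\le3\|M\|_{\rm F}$.*
2. *$\|\mathcal C(\Gamma)\|_{\rm F}\prec_m\rho\sqrt t$.*
3. *$\|A'^*G_-A''-\mathbb E[A'^*G_-A'']\|_{\rm F}\prec_m\sqrt{\rho t}$.*

*Proof.* For a random operator with kernel $f_{\eta,\eta'}$, Minkowski's inequality bounds the squared $L^q$ norm of its Hilbert–Schmidt norm by $\iint\|f_{\eta,\eta'}\|_{L^q}^2\,d\nu\,d\nu$. We abbreviate $a'=a'(z,\eta)$, $a''=a''(z,\eta')$, $L'=L'(\eta)$ and $L''=L''(\eta')$.

1. Apply Lemma 1 to $f=a'^\top Ma''$ with $g=L'\|Ma''\|+L''\|M^\top a'\|$. The function $g$ is $2L'L''\|M\|$-Lipschitz, so
$$f-\mathbb Ef\prec_m\|g\|_{L^2}+L'L''\|M\|.$$
Squaring and integrating bounds the deviation of $A'^*MA''$ from its mean. That mean differs from $\mathcal C(M)$ by $(\mathbb EA')^*M\,\mathbb EA''$. This last operator has Hilbert–Schmidt norm at most $\|S'^{1/2}M\|_{\rm F}$, because $(\mathbb EA')(\mathbb EA')^*\preceq S'$ and $\|\mathbb EA''\|\le1$.

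2. The kernel of $\mathcal C(\Gamma)$ is $\operatorname{tr}(W\Gamma)$, where $W=\operatorname{Cov}(a'',a')$. By H1 and Cauchy–Schwarz,
$$WW^\top\preceq CL'^2\,\mathbb E[a''a''^\top],\qquad W^\top W\preceq CL''^2\,\mathbb E[a'a'^\top].$$
Apply the second bound of Lemma 2, square, and integrate.

3. Apply part 1 conditionally, with $M=G_-$. By Lemma 2, $\|S'^{1/2}G_-\|_{\rm F}^2\le\rho\operatorname{tr}(S'G_-)\prec_m\rho t$, and likewise for $S''$. Together with part 2, this gives $\|A'^*G_-A''-\mathcal C(\overline G)\|_{\rm F}\prec_m\sqrt{\rho t}$. Since $\mathcal C(\overline G)$ is deterministic, centering at the mean costs at most a factor two. $\square$

## Appendix C. A deterministic equivalent with relative error

Define the order-preserving maps
$$\mathcal K(Q)=I+\mathbb E[A^*QA],\qquad\mathcal Q(K)=(D+n\mathbb E[AK^{-1}A^*])^{-1}.$$
For $s\ge1$, we have $\mathcal K(sQ)\preceq s\mathcal K(Q)$ and $\mathcal Q(sK)\preceq s\mathcal Q(K)$. Both maps are therefore nonexpansive for $\mathsf d$.

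Contraction arguments for equations of this type appear in [15, 16]. We need the following explicit rate, which is valid for all $0<\lambda\le1$.

**Lemma 4.** *The map $\mathcal Q\circ\mathcal K$ contracts $\mathsf d$ by the factor $\varrho=(1+2\sqrt\lambda)^{-1}$. Let $Q_\star$ be its unique positive definite fixed point, and let $K_\star=\mathcal K(Q_\star)$. If $\mathsf d(K,\mathcal K(\mathcal Q(K)))\le t$, then*
$$\max\{\mathsf d(\mathcal Q(K),Q_\star),\ \mathsf d(K,K_\star)\}\le3t/\sqrt\lambda .$$

*Proof.* Let $B=\mathcal K(e^sQ)^{-1}$ and $M=D+n\mathbb E[ABA^*]$. Since $\partial_sB=-(B-B^2)$,
$$-\partial_sM=M-N,\qquad N=D+n\mathbb E[AB^2A^*].$$
We have $N\succeq D$. By (7), we also have
$$N\succeq n\mathbb E[A(\lambda I+B^2)A^*]\succeq2\sqrt\lambda\,(M-D).$$
Thus $M\preceq(1+\frac1{2\sqrt\lambda})N$, which is equivalent to
$$-\partial_sM=n\mathbb E[A(B-B^2)A^*]\preceq\varrho M .\tag{10}$$
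Integrating (10) along each vector gives $\mathcal Q(\mathcal K(e^sQ))\preceq e^{\varrho s}\mathcal Q(\mathcal K(Q))$ for $s\ge0$. With monotonicity, this is the contraction property.

For the last claim, put $Q=\mathcal Q(K)$. Then $\mathsf d(Q,\mathcal Q(\mathcal K(Q)))\le t$, so $\mathsf d(Q,Q_\star)\le t/(1-\varrho)$. Finally, $\mathsf d(K,K_\star)\le t+\mathsf d(Q,Q_\star)$. $\square$

**Proposition 2.** *Under (7), $\mathsf d(\mathbb EG,Q_\star)\prec_m\delta$. Moreover, $u^\top(G-Q_\star)u\prec_m\delta\,u^\top Q_\star u$ for every deterministic $u$.*

*Proof.* We begin with the block leave-one-out identities, as in [1]. Write $A=A_1$, and let
$$K=I+A^*G_-A,\qquad \overline K=\mathbb EK=\mathcal K(\overline G),\qquad B=\overline K^{-1}.$$
Woodbury's formula gives $A^*G=K^{-1}A^*G_-$ and $G_--G=G_-AK^{-1}A^*G_-$. By independence,
$$0\preceq\Delta:=\overline G-\mathbb EG\preceq\mathbb E[G_-^2]\preceq\rho\overline G .\tag{11}$$
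We also set
$$\hat A=AB^{1/2},\qquad S=\mathbb E[\hat A\hat A^*]\preceq I,\qquad Q=\mathcal Q(\overline K)=(D+nS)^{-1},$$
$$h=\operatorname{tr}(I-B)=\operatorname{tr}(S\overline G).$$

**Step 1: $h\prec_m1$.** This is clear if $\dim\mathsf H$ is bounded. Otherwise $p\le Cn$, and exchangeability gives
$$\mathbb E\operatorname{tr}(I-K^{-1})=\mathbb E\operatorname{tr}(A^*GA)\le p/n .$$
Using the resolvent identity twice,
$$\mathbb EK^{-1}-B=\mathbb E[B(K-\overline K)K^{-1}(K-\overline K)B].$$
The trace of the right side is at most $\mathbb E\|K-\overline K\|_{\rm F}^2$. By Lemma 3.3, this is $\prec_m\rho(1+p\rho)\le C$. The claim follows.

As a consequence, $\hat A$ is a Lipschitz family with constant $1+\sqrt h\prec_m1$. Indeed, $\hat A=A-AJ$, where $J=I-B^{1/2}$ satisfies $\|J\|_{\rm F}^2\le h$. The kernel of $AJ$ at $\eta$ is $\|J(\cdot,\eta)\|$-Lipschitz in $z$.

**Step 2: an exact equation.** Let
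$$\Xi=B^{1/2}KB^{1/2}-I=\hat A^*G_-\hat A-\mathbb E[\hat A^*G_-\hat A],\qquad\Upsilon=(I+\Xi)^{-1}-I .$$
Lemma 3.3 gives $\|\Xi\|_{\rm F}\prec_m\sqrt\rho\le n^{-1/4}$. Hence $\mathbb P(\|\Xi\|>1/2)$ decays faster than any power of $n$. On that event we use $\|(I+\Xi)^{-1}\|\le\|\overline K\|\le1+p$. Since $p$ is polynomial in $n$, it follows that $\|(I+\Xi)^{-1}\|\prec_m1$. Therefore
$$\|\Upsilon\|_{\rm F}\prec_m\sqrt\rho,\qquad\Upsilon+\Xi=\Xi(I+\Xi)^{-1}\Xi\succeq0,\qquad\operatorname{tr}(\Upsilon+\Xi)\prec_m\rho .\tag{12}$$
We have $I=D\,\mathbb EG+n\mathbb E[AA^*G]$ and $AA^*G=\hat A(I+\Upsilon)\hat A^*G_-$. Combining them gives
$$I-Q^{-1}\overline G=n\mathbb E[\hat A\Upsilon\hat A^*G_-]-D\Delta .\tag{13}$$

**Step 3: traces.** We show that
$$\operatorname{tr}U(Q-\overline G)\prec_m\rho/\sqrt\lambda\qquad\text{for all deterministic }0\preceq U\preceq S .\tag{14}$$
Let $A''=n\sqrt\lambda\,UQ\hat A$. Since $\|U^{1/2}Q^{1/2}\|^2\le1/n$, we have $\|UQ\|\le\sqrt{\rho/n}=1/(n\sqrt\lambda)$. Thus $A''$ is a Lipschitz family with constant $\prec_m1$. Moreover,
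$$\mathbb E[A''A''^*]=n^2\lambda\,UQSQU\preceq n\lambda\,UQU\preceq\lambda U\preceq S .$$
Put $T=\hat A^*G_-A''$. Lemma 3.3 gives $\|T-\mathbb ET\|_{\rm F}\prec_m\sqrt\rho$, and Cauchy–Schwarz gives $\|\mathbb ET\|\le h$.

Multiply (13) by $UQ$ and take the trace:
$$\operatorname{tr}U(Q-\overline G)=\lambda^{-1/2}\,\mathbb E\operatorname{tr}(\Upsilon T)-\operatorname{tr}(UQD\Delta).$$
Because $\mathbb E\Xi=0$, the bounds (12) yield
$$\mathbb E\operatorname{tr}(\Upsilon T)=\mathbb E\operatorname{tr}[\Upsilon(T-\mathbb ET)]+\operatorname{tr}(\mathbb E[\Upsilon+\Xi]\,\mathbb ET)\prec_m\rho .$$
For the other term, use $QD=I-nQS$, $\ n\|U^{1/2}QS^{1/2}\|\le1$ and (11):
$$|\operatorname{tr}(UQD\Delta)|\le\operatorname{tr}(U\Delta)+\{\operatorname{tr}(U\Delta)\operatorname{tr}(S\Delta)\}^{1/2}\le2\rho h .$$
This proves (14).

Apply (14) to $U=\mathbb E[\hat Aww^*\hat A^*]$ for unit vectors $w\in\mathsf H$. This gives
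$$\|B^{1/2}\mathcal K(Q)B^{1/2}-I\|\prec_m\rho/\sqrt\lambda\le n^{-1/4},$$
so $\mathsf d(\overline K,\mathcal K(Q))\prec_m\rho/\sqrt\lambda$. Lemma 4, and (14) with $U=S$, now give
$$\mathsf d(Q,Q_\star)\prec_m\rho/\lambda,\qquad\operatorname{tr}(SQ)\prec_m1 .\tag{15}$$

**Step 4: individual directions.** Fix $u,v$ with $u^\top\overline Gu=v^\top Q^{-1}v=1$, and put
$$\sigma^2=u^\top\overline GQ^{-1}\overline Gu,\qquad\xi=\hat A^*v,\qquad\gamma=\Gamma u .$$
We have $\mathbb E\|\xi\|^2\le1/n$ and $\|\xi\|\prec_m1$. By (6),
$$U\prec_ma\quad\Longrightarrow\quad\mathbb E[U^2\|\xi\|^2]\prec_ma^2/n .\tag{16}$$
The vector $\gamma$ is centered and independent of $Z_1$. It satisfies
$$\mathbb E\|\hat A^*\gamma\|^2\le\mathbb E\|G_-u\|^2\le\rho,\qquad\mathbb E[\gamma^\top Q^{-1}\gamma]\le\mathbb E[u^\top G_-(D+nI)G_-u]\le2/\lambda .\tag{17}$$

Let $\mathcal C$ be the map of Lemma 3 for $A'=A''=\hat A$. Decompose $n\mathbb E\langle\xi,\Upsilon\hat A^*G_-u\rangle=I_1+I_2-I_3$, where
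$$\begin{aligned}I_1&=n\mathbb E\langle\xi,\Upsilon\hat A^*\overline Gu\rangle,\\ I_2&=n\mathbb E\langle\xi,\{\Upsilon+\Xi-\mathcal C(\Gamma)\}\hat A^*\gamma\rangle,\\ I_3&=n\mathbb E\langle\xi,\{\Xi-\mathcal C(\Gamma)\}\hat A^*\gamma\rangle .\end{aligned}$$
Note that $\mathbb E\|\hat A^*\overline Gu\|^2\le\sigma^2/n$. Cauchy–Schwarz, together with (12), (16), (17) and Lemma 3.2, gives
$$I_1\prec_m\sigma\sqrt\rho,\qquad I_2\prec_m\sqrt n\,\rho^{3/2}=\rho/\sqrt\lambda .$$

For $I_3$, the operator $\Xi-\hat A^*\Gamma\hat A$ depends only on $Z_1$. It contributes nothing, because $\mathbb E\gamma=0$. In what remains, we integrate over $Z_1$ before taking absolute values.

Let $f_1,\dots,f_p$ be the columns of $Q^{1/2}$, and write $\gamma=\sum_l\gamma_lf_l$. Define deterministic matrices $W_l$ by
$$\operatorname{tr}(W_lM)=\mathbb E\langle\xi,\{\hat A^*M\hat A-\mathcal C(M)\}\hat A^*f_l\rangle\qquad\text{for all deterministic }M .$$
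Then $I_3=n\sum_l\mathbb E[\operatorname{tr}(W_l\Gamma)\gamma_l]$. By Lemma 3.1 and duality, $\|W_l\|_{\rm F}^2\prec_m\mathbb E[\|\xi\|^2\|\hat A^*f_l\|^2]$.

The function $\|Q^{1/2}\hat A\|_{\rm F}$ has Lipschitz constant $\prec_m1$, and its mean square is $\operatorname{tr}(SQ)\prec_m1$. So it is $\prec_m1$, and (16) gives
$$\sum_l\|W_l\|_{\rm F}^2\prec_m\mathbb E[\|\xi\|^2\|Q^{1/2}\hat A\|_{\rm F}^2]\prec_m1/n .$$
Since $\sum_l\gamma_l^2=\gamma^\top Q^{-1}\gamma$, Lemma 2, (17) and Cauchy–Schwarz yield
$$I_3\prec_mn\,(\rho^3/n)^{1/2}\lambda^{-1/2}=\rho/\lambda .$$

Finally, $|v^\top D\Delta u|\le\rho$ by (11) and $\overline G\preceq D^{-1}$. Insert these bounds in (13) and take the supremum over $v$:
$$\|Q^{1/2}(u-Q^{-1}\overline Gu)\|\prec_m\sigma\sqrt\rho+\rho/\lambda .$$
Take $u$ to be any eigenvector of $Q^{-1}\overline G$. Its eigenvalue is $\sigma^2$, and the left side equals $|\sigma-\sigma^{-1}|$. We have $\sigma\le1+|\sigma-\sigma^{-1}|$ and $\sqrt\rho\le n^{-1/4}$, so the term containing $\sigma$ can be absorbed. Thus
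$$|\log\sigma^2|\le|\sigma-\sigma^{-1}|\prec_m\delta,$$
which means that $\mathsf d(\overline G,Q)\prec_m\delta$. With (11) and (15), this proves the first assertion. The second follows from Lemma 2, since $\delta$ is bounded by a negative power of $n$. $\square$

Dividing $A$ by a constant and $D$ by its square rescales $G$ and $Q_\star$ equally and leaves $K_\star$ unchanged. The results of Appendices B and C therefore hold, with other constants, when the Lipschitz constant and the bounds in (7) hold up to constant factors. We use them in this form below.

## Appendix D. Proofs of Proposition 1 and Theorem 1

### D.1 Two auxiliary lemmas

Put $D_0=\overline\Lambda_0+\lambda I$.

**Lemma 5.** *We have $\|\widehat\Lambda_0-\overline\Lambda_0\|+\|\widehat\Omega_0-\overline\Omega_0\|\prec_mn^{-1/2}$. If $\lambda\ge n^{-1/2}$, then also*
$$\|D_0^{-1/2}(\widehat\Lambda_0-\overline\Lambda_0)D_0^{-1/2}\|\prec_m\sqrt\rho .$$

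*Proof.* We use [21, Theorem A.1]. For independent, symmetrically distributed Hermitian matrices $M_i$ of size $k\ge3$, for $q\ge2$ and for $r=\max\{q,2\log k\}$, it states that
$$\Big\|\,\big\|\textstyle\sum M_i\big\|\,\Big\|_{L^q}\le C\sqrt r\,\big\|\sum\mathbb EM_i^2\big\|^{1/2}+Cr\,\big\|\max_i\|M_i\|\big\|_{L^q}.$$
By symmetrization, i.i.d. centered Hermitian matrices of polynomial size with $\|M_1\|\prec_mb$ satisfy
$$\Big\|\frac1n\sum M_i\Big\|\prec_m\Big(\frac{\|\mathbb EM_1^2\|}n\Big)^{1/2}+\frac bn .$$
The first claim follows from H2.2, using the Hermitian dilation for $\Omega_0$.

For the second, $N=D_0^{-1/2}\Lambda_0(Z)D_0^{-1/2}$ satisfies $N\succeq0$, $\mathbb EN\preceq I$ and $\|N\|\prec_m1/\lambda$. For unit $u$, (6) gives $u^\top\mathbb E[N^2]u\le\mathbb E[\|N\|\,u^\top Nu]\prec_m1/\lambda$. The resulting bound is $\sqrt\rho+\rho$. $\square$

The next lemma recovers a derivative from high-order finite differences. This device is also used in [11].

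**Lemma 6.** *Let $F,\overline F$ be holomorphic with nonnegative real part on $\{|\zeta|<\zeta_0\}$, and positive at $0$. For an integer $k\ge1$ and $0<s\le1/(2k)$,*
$$\zeta_0|F'(0)-\overline F'(0)|\le C_k\Big\{s^{-1}\max_{0\le j\le k}|(F-\overline F)(js\zeta_0)|+s^k(F(0)+\overline F(0))\Big\}.$$

*Proof.* By Carathéodory's inequality, the $j$-th Taylor coefficient of $F$ has modulus at most $2F(0)\zeta_0^{-j}$, and likewise for $\overline F$. At the points $js\zeta_0$, the function $F-\overline F$ therefore differs from its Taylor polynomial of degree $k$ by at most $C_ks^{k+1}(F(0)+\overline F(0))$. Apply Lagrange interpolation to this polynomial at these $k+1$ points. $\square$

### D.2 The test error as a derivative

As in [1], we perturb the penalty in the direction of the test covariance. Here the label is included as a coordinate. This subsection is valid for all $0<\lambda\le1$.

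Let $\widetilde\Sigma$ be the second moment matrix of $(\varphi(X),Y)$, so that $\|\widetilde\Sigma\|\le\kappa$. Set $c_0=\lambda$ if $\Omega_0=0$, and $c_0=2\kappa+1$ otherwise. For complex $|\zeta|<\zeta_0:=\lambda/(8\kappa)$, define
$$P_\zeta=\begin{pmatrix}D_0&\overline\Omega_0\\ \overline\Omega_0^\top&c_0\end{pmatrix}+\zeta\widetilde\Sigma .$$
If $\Omega_0\ne0$, H2.2 gives $P_0\succeq\operatorname{Diag}(D_0/2,1)$. In both cases, $P_0\succeq\lambda I/2$ and $\operatorname{Re}P_\zeta\succeq\frac34P_0$, where $\operatorname{Re}$ denotes the Hermitian part.

Define $R(\zeta)$ by replacing $\lambda I$ with $\lambda I+\zeta\Sigma$ in (2). For real $\zeta$, define $\overline R(\zeta)$ from (4) in the same way. It exists and is unique by Lemma 4, applied with $A=\Phi$ and $D=n(D_0+\zeta\Sigma)$. In that notation, $\overline R(\zeta)=nQ_\star$ and $B_{\overline R(\zeta)}=K_\star^{-1}$.

Inversion preserves strict positivity of the Hermitian part, and $\mathcal A,\mathcal S$ preserve its nonnegativity. The fixed point iterates started at $I$ are thus holomorphic on the disc, have positive Hermitian part, and are bounded by $2/\lambda$. They converge for real $\zeta$. By Vitali's theorem, $\overline R(\zeta)$ extends holomorphically to the disc, with $\operatorname{Re}\overline R(\zeta)\succeq0$.

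Differentiating at $0$ shows that $-\overline R'(0)$ solves the second equation in (4). The linear part of that equation preserves order. By (10), it sends $\overline R$ below $(1+c\sqrt\lambda)^{-1}\overline R$. Its Neumann series therefore converges, so the symmetric solution $\overline V=-\overline R'(0)$ is unique and positive semidefinite.

Let $Q(\zeta)$ be either $\overline R(\zeta)$ or $\mathbb ER(\zeta)$. In both cases, $(Q,V)=(Q(0),-Q'(0))$ is the pair in Theorem 1. Let $\widehat P_\zeta$ be $P_\zeta$ with $\widehat\Lambda_0,\widehat\Omega_0$ in place of their means, and let $u_0$ be the last basis vector of $\mathbb R^{p+1}$. Define
$$N(\zeta)=\Big(\widehat P_\zeta+\frac1n\sum_i\widetilde\Phi_i\widetilde\Phi_i^*\Big)^{-1},\qquad\overline N(\zeta)=\big(P_\zeta+\mathbb E[\widetilde\Phi B_{Q(\zeta)}\widetilde\Phi^*]\big)^{-1},$$
$$F(\zeta)=\frac1{u_0^\top N(\zeta)u_0},\qquad\overline F(\zeta)=\frac1{u_0^\top\overline N(\zeta)u_0}.$$
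The function $\overline F$ is holomorphic with positive real part. The same is true of $F$ on the event
$$\mathcal E=\{\|P_0^{-1/2}(\widehat P_0-P_0)P_0^{-1/2}\|\le1/4\}.$$

For $M\succ0$, the minimum of $w^\top Mw$ over vectors $w=(\theta,-1)$ is $1/(u_0^\top M^{-1}u_0)$. It is attained at $w=-M^{-1}u_0/(u_0^\top M^{-1}u_0)$. For $M=N(0)^{-1}$ and $M=\overline N(0)^{-1}$, the minimizers are $\hat\theta$ and $\theta_Q$ respectively. Since $\partial_\zeta B_{Q(\zeta)}=B_Q\mathcal A(V)B_Q$ at $\zeta=0$, differentiation gives
$$F'(0)=\mathcal G,\qquad\overline F'(0)=\overline{\mathcal G}[Q,V].\tag{18}$$
Testing $\theta=0$ gives $\overline F(0)\le c_0+\kappa$. If $\Omega_0=0$, then $\overline F(0)=\lambda+\overline{\mathcal L}$.

### D.3 Proof of Proposition 1

Fix a real $\zeta\in[0,\zeta_0)$. Let $R^\circ$ be $R(\zeta)$ with $\overline\Lambda_0$ in place of $\widehat\Lambda_0$. Proposition 2 gives both bounds of part 1 for the pair $(R^\circ,\overline R(\zeta))$. Lemma 5 gives $\mathsf d(R(\zeta),R^\circ)\prec_s\sqrt\rho$.

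To pass to expectations, note that we always have
$$R(\zeta),\,R^\circ\ \preceq\ (1+\|\widehat\Lambda_0-\overline\Lambda_0\|/\lambda)\,(D_0+\zeta\Sigma)^{-1}.\tag{19}$$
By (8), $(D_0+\zeta\Sigma)^{-1}\preceq C\lambda^{-1}\mathbb ER^\circ$. An event of superpolynomially small probability thus contributes at most $C_kn^{-k}\mathbb ER^\circ$ to either expectation, for every $k$. Hence
$$\mathsf d(\mathbb ER(\zeta),\overline R(\zeta))\prec_m\delta .\tag{20}$$
Taking $\zeta=0$ proves part 1.

Next, apply Proposition 2 in dimension $p+1$, with $A=\widetilde\Phi$ and $D=nP_\zeta$. Denote its fixed point by $(\widetilde Q,\widetilde K)$. We keep $\mathcal Q,\mathcal K,K_\star$ for the problem in dimension $p$. Block inversion gives
$$\widetilde Q=\operatorname{Diag}(\mathcal Q(\widetilde K),0)+ww^\top,\qquad w^\top\widetilde Q^{-1}w=1 .$$
With $\xi=\widetilde\Phi^*w$, it follows that
$$\widetilde K=\mathcal K(\mathcal Q(\widetilde K))+\mathbb E[\xi\xi^*],\qquad\mathbb E\langle\xi,\widetilde K^{-1}\xi\rangle\le1/n .$$
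So $0\preceq\mathbb E[\xi\xi^*]\preceq\widetilde K/n$, and Lemma 4 yields $\mathsf d(\widetilde K,K_\star)\le C/(n\sqrt\lambda)\le C\delta$. Together with (20), this shows that $\mathsf d(n\widetilde Q,\overline N(\zeta))\prec_m\delta$ for both choices of $Q(\zeta)$.

Lemma 5 and the lower bounds on $P_0$ give $\|P_0^{-1/2}(\widehat P_0-P_0)P_0^{-1/2}\|\prec_m\sqrt\rho$. The complement of $\mathcal E$ therefore has superpolynomially small probability, and replacing $P_\zeta$ by $\widehat P_\zeta$ costs a relative error $\prec_s\sqrt\rho$. By polarization, for deterministic $v,v'\in\mathbb R^{p+1}$,
$$|v^\top\{N(\zeta)-\overline N(\zeta)\}v'|\prec_s\delta\,\{v^\top\overline N(\zeta)v\}^{1/2}\{v'^\top\overline N(\zeta)v'\}^{1/2}.\tag{21}$$

For $v=(u,0)$, we have $u^\top\hat\theta=-F(0)\,v^\top N(0)u_0$ and $u^\top\theta_Q=-\overline F(0)\,v^\top\overline N(0)u_0$. By (21),
$$|u^\top(\hat\theta-\theta_Q)|\prec_s\delta\,\{\overline F(0)\,v^\top\overline N(0)v\}^{1/2}\le C\|u\|\delta/\sqrt\lambda .\qquad\square$$

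### D.4 Proof of Theorem 1

Existence and uniqueness were shown in D.2.

Suppose first that $\lambda\ge n^{-1/2+\omega}$. For each deterministic $\zeta\in[0,\zeta_0/2]$, estimate (21) and Carathéodory's inequality give
$$|F(\zeta)-\overline F(\zeta)|\prec_s\delta\,\overline F(\zeta)\le3\delta\,\overline F(0).$$
Fix $\varepsilon>0$. On $\mathcal E$, apply Lemma 6 with $s=n^{-\varepsilon}$ and $k=\lceil1/\varepsilon\rceil$, so that $s^k\le\delta$. Only $k+1$ values of $\zeta$ are involved. Since $\varepsilon$ is arbitrary, (18) yields
$$|\mathcal G-\overline{\mathcal G}[Q,V]|\prec_s\overline F(0)\,\delta/\lambda .$$
This proves both claims in this range.

Suppose now that $\lambda<n^{-1/2+\omega}$. Carathéodory's inequality gives $|\overline{\mathcal G}[Q,V]|\le2\overline F(0)/\zeta_0\le C/\lambda$. By (2),
$$\|\hat\theta\|^2\le\frac3{\lambda n}\sum_i\|\Psi_i\|^2+\frac3\lambda\overline\Omega_0^\top R\,\overline\Omega_0+\frac3{\lambda^2}\|\widehat\Omega_0-\overline\Omega_0\|^2 .$$
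Inequality (19) holds for every $\lambda>0$, and H2.2 gives $\overline\Omega_0^\top D_0^{-1}\overline\Omega_0\le\kappa$. With Lemma 5, we obtain
$$\mathcal G\le\kappa(1+\|\hat\theta\|^2)\prec_s\frac1\lambda+\frac1{n\lambda^3}.$$
In this range, $1/\lambda\le n^{2\omega}/(n\lambda^3)$.

Given $\varepsilon$ in Definition 2, choose $\omega=\varepsilon/4$ and split the indices $n$ between the two ranges. This proves (5). $\square$

## Appendix E. Proof of Theorem 2

The scheme below shrinks the informative feature by $\sqrt\lambda$, except on a subpopulation of probability $\lambda$. The estimator is then sensitive to the number of samples drawn from that subpopulation.

**The model.** Let $s$ be a uniform sign, $\beta\sim\mathrm{Bernoulli}(\lambda)$ and $\xi\sim N(0,I_{4n})$, all independent. Set
$$X=(s,s\beta,\xi),\qquad Y=s,\qquad\varphi(x)=(x_1,x_3,\dots,x_{4n+2}),$$
$$\tau_{\mathtt x}(z)=(\sqrt\lambda\,x_1+(1-\sqrt\lambda)x_2,\,0,\dots,0),\qquad\tau_{\mathtt y}(z)=y .$$
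The data are centered, and consist of a bounded part and an independent standard Gaussian part. So H1 holds with an absolute constant. Dividing $X$ by an absolute constant, and compensating in $\varphi$, gives the unit concentration constant of [1]. All the maps are linear with bounded norms, $\Sigma=I$, and $\Lambda=0$, $\Omega=0$. The label is the first feature.

**The estimator.** Write $\theta=(1+t,w)$, $\ \mathbf s=(s_i)_{i\le n}$, $\ J=(\xi_1,\dots,\xi_n)$ and $r=n^{-1}\sum_i\beta_i$. The training objective is
$$\frac{1-\alpha}n\|t\mathbf s+J^\top w\|^2+\lambda\|w\|^2+\alpha(1-r)\{1-\sqrt\lambda(1+t)\}^2+\alpha rt^2+\lambda(1+t)^2 .$$
The first two terms are minimized at $w=tw_0$, with value $\lambda at^2$. Here $w_0$ and $a\ge0$ depend only on $(\mathbf s,J)$.

Comparison with the minimum-norm interpolant gives $a\le n/s_{\min}(J)^2$. The Gaussian estimate [24, Theorem II.13] states that $\mathbb P(s_{\min}(J)<\sqrt{4n}-\sqrt n-x)\le e^{-x^2/2}$. Hence $a\le4$ with probability at least $1-e^{-n/8}$.

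Minimizing over $t$, we obtain
$$t(r)=\frac{\alpha(1-r)(\sqrt\lambda-\lambda)-\lambda}{\lambda\{1+a+\alpha(1-r)\}+\alpha r},\qquad\mathcal G=(1+\|w_0\|^2)\,t(r)^2 .$$

**Sensitivity.** Suppose that $a\le4$ and $0\le r\le2\lambda$. Since $\sqrt\lambda\le\alpha/8$, the numerator is at least $\alpha\sqrt\lambda/2$, and it decreases in $r$. The denominator is at most $8\lambda$, and its slope is $\alpha(1-\lambda)\ge\alpha/2$. Therefore
$$t\ge\frac\alpha{16\sqrt\lambda},\qquad-t'\ge\frac{\alpha t}{16\lambda},\qquad-\partial_r\mathcal G\ge\frac{\alpha^3}{2^{11}\lambda^2}.$$

**Anti-concentration.** Fix $g\in\mathbb R$ and condition on $(\mathbf s,J)$ with $a\le4$. If $r\le2\lambda$ and $|\mathcal G-g|\le2^{-12}\alpha^3\lambda^{-3/2}n^{-1/2}$, then $nr$ lies in a fixed interval of length at most $\sqrt{n\lambda}$.

The variable $nr$ is $\mathrm{Binomial}(n,\lambda)$ and is independent of $(\mathbf s,J)$. Since $n\lambda\to\infty$, Chebyshev's inequality gives $\mathbb P(r>2\lambda)\to0$. By the Berry–Esseen theorem, uniformly over intervals of that length, the probability that $nr$ lies in the interval is at most
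$$\{2\pi(1-\lambda)\}^{-1/2}+o(1)\le0.41+o(1).$$
The complementary event in Theorem 2 thus has probability below $1/2$ for large $n$, uniformly in $g$. $\square$
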